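# The exact scope of Benson's unboundedness test in nonconvex vector optimization

Claude

*Autonomous unpublished manuscript*

**Abstract** With finitely many objectives, unboundedness of Benson's scalar problem rules out properly efficient solutions, and Soleimani-damaneh and Zamani showed that this requires no convexity. We determine how far their theorem extends. Let the criterion space be a Banach space, ordered by a closed convex cone with a strictly positive weight functional. We prove that the theorem holds for all problems if and only if the base of the cone defined by the weight is norm compact. For every other such cone it fails for a smooth function of one real variable, and for arbitrarily small Lipschitz perturbations of linear problems. We also prove a quantitative converse. If the base is bounded and the outcome set is closed, then the linear growth rate of Benson's value function equals the infimum of the trade-off constants of the feasible solutions. Boundedness of the base is necessary for this identity to hold for all closed outcome sets.

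**Keywords** Vector optimization · Benson's problem · Proper efficiency · Compact base · Trade-offs

## 1 Preliminaries

We study the vector optimization problem

$$\min_{x\in X} f(x), \tag{VOP}$$

where $X$ is a nonempty set, $Z$ is a real Banach space and $f:X\to Z$. The outcome set is $Y=f(X)$. The space $Z$ is ordered by a closed convex cone $K\ne\{0\}$. A functional in $Z^*$ is *strictly positive* if it is positive on $K\setminus\{0\}$. Throughout, we fix a strictly positive $\lambda\in Z^*$, called the *weight*, and the corresponding base

$$B=\{k\in K:\lambda(k)=1\}.$$

The *natural case* is $Z=\mathbb R^m$, $K=\mathbb R^m_+$.

A point $\hat x\in X$ is *efficient* if $(f(\hat x)-K)\cap Y=\{f(\hat x)\}$. With $cone(A)=\{ta:t\ge0,\ a\in A\}$, put

$$Q(\hat x)=cl\big(cone(Y+K-f(\hat x))\big).$$

Three notions of proper efficiency will be needed.

**Definition 1** [4] A point $\hat x\in X$ is properly efficient in the sense of *Benson* if $Q(\hat x)\cap(-K)=\{0\}$.

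**Definition 2** [11] A point $\hat x\in X$ is properly efficient in the sense of *Henig* if there is a pointed convex cone $C$ with $K\setminus\{0\}\subseteq int\,C$ and $(f(\hat x)-C)\cap Y=\{f(\hat x)\}$.

**Definition 3** The *trade-off constant* $\tau(\hat x)$ of $\hat x\in X$ is the least $M\ge0$ such that

$$\lambda(l)\le M\,\|f(x)+l-f(\hat x)\|\qquad\forall x\in X,\ l\in K.$$

If there is no such $M$, then $\tau(\hat x)=\infty$. We call $\hat x$ *strictly efficient* if $\tau(\hat x)<\infty$.

Lemma 1 below shows that strict efficiency is the known notion of Henig efficiency with respect to the base $B$; see [5]. The sets of efficient, Benson, Henig and strictly efficient solutions are written $X_E$, $X_{Be}$, $X_{He}$ and $X_{SE}$. In the natural case the last three coincide with the set of Geoffrion's properly efficient solutions [8, 10, 11], and we denote this set by $X_{PE}$.

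Besides textbook facts on weak topologies, we use the following results.

- **(T1)** (Ekeland [7]) Let $p$ be continuous and bounded above on a nonempty closed set $S\subseteq Z$, and let $\varepsilon>0$. There is $\hat y\in S$ with $p(y)\le p(\hat y)+\varepsilon\|y-\hat y\|$ for all $y\in S$.
- **(T2)** (Brøndsted and Rockafellar [6]) Let $A\subseteq Z$ be closed and convex, $a\in A$, $\phi\in Z^*$ and $\varepsilon,s>0$, with $\phi(a)\le\inf_A\phi+\varepsilon$. There are $a'\in A$ and $\nu\in Z^*$ with $\|a'-a\|\le s$, $\|\nu-\phi\|\le\varepsilon/s$ and $\nu(a')=\inf_A\nu$.
- **(T3)** (James [12]) A bounded closed convex subset of $Z$ on which every $\phi\in Z^*$ attains its infimum is weakly compact.
- **(T4)** (Amir and Lindenstrauss [2]) If a Banach space $E$ is the closed linear span of a weakly compact set, then every bounded sequence in $E^*$ has a weak\* convergent subsequence.
- **(T5)** (Krein and Šmulian; see [1]) If $K-K=Z$, there is $\kappa>0$ such that every $z\in Z$ can be written as $z'-z''$ with $z',z''\in K$ and $\|z'\|,\|z''\|\le\kappa\|z\|$.

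## 2 Scalarization

Benson's problem [3] at a reference point $z\in Z$ is

$$\sup\ \lambda(l)\quad\text{s.t.}\quad z-l-f(x)=0,\quad l\in K,\quad x\in X. \tag{1}$$

Its value is denoted by $v(z)$, with $\sup\emptyset=-\infty$. We say that *Problem (1) is unbounded* if $v(f(x^0))=+\infty$ for some $x^0\in X$. In the natural case, $\lambda=(1,\dots,1)$ gives Benson's original problem, and other weights give the hybrid method of Guddat et al. [9].

Benson [3] proved, for convex problems in the natural case, that unboundedness excludes properly efficient solutions. Soleimani-damaneh and Zamani removed the convexity assumption.

**Theorem A** [16] *In the natural case, if Problem (1) is unbounded, then $X_{PE}=\emptyset$.*

The same authors later replaced the linear objective by any lower semicontinuous one, still in the natural case [17, Theorem 3.3]. They also report there an extension by Zamani to a general ordering cone, which we have not seen. In the converse direction, it is known in the natural case that $X_{PE}\neq\emptyset$ requires the asymptotic cone of $Y$ to meet $-\mathbb R^m_+$ only at the origin, and that this condition is sufficient under further assumptions such as properness of $f$. See [14, Section 4.2] and, for polynomial data, [13].

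Our main result, Theorem 2, identifies all pairs $(K,\lambda)$ for which Theorem A holds. The sufficiency of a compact base follows from standard arguments. The substance is its necessity, which we prove without separability, reflexivity, or any assumption on the interior of $K$.

We first prove Theorem 1, which sharpens Theorem A to an identity involving the growth rate

$$\gamma=\limsup_{r\to\infty}\ \frac1r\,\sup_{\|z\|\le r}v(z)\ \in[0,\infty].$$

Note that $\gamma=\infty$ whenever Problem (1) is unbounded. In the natural case, finiteness of $\gamma$ is another form of the asymptotic cone condition. There, Theorem 1 adds the exact value of the best trade-off constant.

The first lemma collects facts that are known in substance [5, 10]. We prove them for completeness.

**Lemma 1**

(a) $\tau(\hat x)=1/dist(-B,Q(\hat x))$ *for every $\hat x\in X$, where $1/0=\infty$.*

(b) $X_{SE}\subseteq X_{He}\subseteq X_{Be}\subseteq X_E$.

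(c) *If $B$ is compact, or if $B$ is weakly compact and $Y+K$ is convex, then $X_{SE}=X_{He}=X_{Be}$.*

*Proof* Write $\hat y=f(\hat x)$, $Q=Q(\hat x)$ and $\rho=dist(-B,Q)$.

(a) For $y\in Y$ and $l=tb$ with $t>0$, $b\in B$, we have $\|y+l-\hat y\|=t\|b+(y-\hat y)/t\|\ge\lambda(l)\rho$. Hence $\tau(\hat x)\le1/\rho$. Conversely, let $M=\tau(\hat x)$ be finite. For $b\in B$, $y\in Y$, $k\in K$ and $s>0$,

$$M\|b+s(y+k-\hat y)\|=sM\|y+(k+b/s)-\hat y\|\ge s\lambda(k+b/s)\ge1 .$$

The points $s(y+k-\hat y)$ are dense in $Q$, so $M\rho\ge1$.

(b) Suppose $\rho>0$. Take $0<\varepsilon<\min\{\rho,1/\|\lambda\|\}$ and put $C=cone(B+\varepsilon U)$, where $U$ is the closed unit ball. This convex cone contains $K\setminus\{0\}$ in its interior. It is pointed because $\lambda>0$ on $C\setminus\{0\}$. Since $\varepsilon<\rho$, we have $Q\cap(-C)=\{0\}$, and so $\hat x\in X_{He}$.

Now let $C$ be as in Definition 2. Then $0\notin int\,C$ and $int\,C+K\subseteq int\,C$. Thus $Y+K-\hat y$ misses $-int\,C$, and so does $Q$. This gives $\hat x\in X_{Be}$. The last inclusion follows from $Y-\hat y\subseteq Q$.

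(c) In the first case $Q+B$ is closed. In the second case $Q$ is closed and convex, so $Q+B$ is weakly closed. If $\hat x\in X_{Be}$, then $0\notin Q+B$, and hence $\rho>0$. □

The next proof obtains points supported by a cone from a variational principle, an idea that goes back to Bishop and Phelps; see [15].

**Theorem 1**

(a) *For every problem, $\gamma\le\inf_{x\in X}\tau(x)$. In particular, if Problem (1) is unbounded, then $X_{SE}=\emptyset$.*

(b) *Assume that $B$ is bounded and $cl\,Y\subseteq Y+K$; the inclusion holds if $Y$ or $Y+K$ is closed. Then*

$$\inf_{x\in X}\tau(x)=\gamma. \tag{2}$$

(c) *If $B$ is unbounded, there is a problem with $Y$ closed, $\gamma<\infty$ and $X_E=\emptyset$. For this problem (2) fails.*

*Proof* (a) If $\tau(\hat x)$ is finite, Definition 3 gives

$$v(z)\le\tau(\hat x)\,\|z-f(\hat x)\|\qquad\forall z\in Z. \tag{3}$$

Hence $\gamma\le\tau(\hat x)$.

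(b) We may assume $\gamma<\infty$. Fix $M>\gamma$ and put $\beta=\sup_{b\in B}\|b\|$. There is $r_0>0$ such that $\sup_{\|z\|\le r}v(z)\le Mr$ for all $r\ge r_0$. Thus $v(z)\le Mr_0+M\|z\|$ for all $z$. Define

$$p(z)=\sup_{l\in K}\big(\lambda(l)-M\|z+l\|\big).$$

For $y\in Y$ and $l\in K$ we have $\lambda(l)\le v(y+l)$, so $p\le Mr_0$ on $Y$. As a supremum of $M$-Lipschitz functions that is finite at some point, $p$ is finite and $M$-Lipschitz on $Z$. Since $K+K\subseteq K$, it also satisfies $p(z+z')\ge p(z)+p(z')$.

Let $0<\varepsilon<1/\beta$, and apply (T1) on $cl\,Y$. We obtain $\hat y\in cl\,Y$ with

$$p(y-\hat y)\le p(y)-p(\hat y)\le\varepsilon\|y-\hat y\|\qquad\forall y\in Y.$$

For $y\in Y$ and $l\in K$ we have $\|l\|\le\beta\lambda(l)$, and therefore

$$\lambda(l)-M\|y+l-\hat y\|\le\varepsilon\|y-\hat y\|\le\varepsilon\|y+l-\hat y\|+\varepsilon\beta\lambda(l).$$

This gives

$$\lambda(l)\le\frac{M+\varepsilon}{1-\varepsilon\beta}\,\|y+l-\hat y\|\qquad\forall y\in Y,\ l\in K. \tag{4}$$

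Write $\hat y=f(\hat x)+k$ with $\hat x\in X$ and $k\in K$. Taking $y=f(\hat x)$ and $l=k$ in (4) yields $\lambda(k)\le0$, so $k=0$. Hence $\tau(\hat x)\le(M+\varepsilon)/(1-\varepsilon\beta)$. Letting $\varepsilon\downarrow0$ and $M\downarrow\gamma$, and using (a), we get (2).

(c) Choose $k_j\in K$ recursively with $\lambda(k_j)=2^{-j}$ and $\|k_j\|\ge j+\sum_{i<j}\|k_i\|$. Let $X=\{1,2,\dots\}$ and $f(n)=-\sum_{j\le n}k_j$. Then $\|f(n)\|\ge n$, so $Y$ is closed. Since $f(n+1)$ dominates $f(n)$, we have $X_E=\emptyset$, and $\tau\equiv\infty$ by Lemma 1(b). On the other hand $\lambda>-1$ on $Y$, so $v(z)\le\|\lambda\|\|z\|+1$ and $\gamma\le\|\lambda\|$. □

By Theorem 1(a), unboundedness excludes strictly efficient solutions for every cone. Whether it excludes those of Benson and Henig depends on the following lemma. It says that a noncompact base has a sequence of supporting functionals which stay close to a strictly positive functional and converge to it pointwise on the base.

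**Lemma 2** *Assume that $B$ is not compact, and let $\eta>0$. There are a strictly positive $\mu\in Z^*$ and a sequence $(\nu_n)$ in $Z^*$ such that*

$$\inf_B\nu_n=0\quad\forall n,\qquad \nu_n(b)\to\mu(b)\quad\forall b\in B,\qquad\limsup_n\|\nu_n-\mu\|<\eta\|\mu\|. \tag{5}$$

*Proof* **Case 1: $B$ is unbounded.** There are $k_n\in K$ with $\|k_n\|=1$ and $\lambda(k_n)\to0$. Apply (T2) with $A=K$, $a=k_n$, $\phi=\lambda$, $\varepsilon=\lambda(k_n)$ and $s=1/2$. We obtain $k_n'\in K\setminus\{0\}$ and $\nu_n$ with $\|\nu_n-\lambda\|\le2\lambda(k_n)$ and $\nu_n(k'_n)=\inf_K\nu_n$. As $K$ is a cone, this infimum is $0$. Hence $\inf_B\nu_n=0$, and (5) holds with $\mu=\lambda$.

**Case 2: $B$ is bounded but not weakly compact.** By (T3), some $\phi\in Z^*$ does not attain its infimum on $B$. Take $\nu_n=\mu=\phi-(\inf_B\phi)\lambda$.

**Case 3: $B$ is weakly compact.** By the Eberlein–Šmulian theorem and noncompactness, there are $b_n,\bar b\in B$ and $\delta>0$ such that $z_n=b_n-\bar b$ tends weakly to $0$ and $\|z_n\|\ge4\delta$. Note that $\lambda(z_n)=0$. Choose $\xi_n\in Z^*$ with $\|\xi_n\|=1/2$ and $\xi_n(z_n)\ge2\delta$.

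Apply (T4) to the closed linear span of $B$. After passing to a subsequence, $(\xi_n)$ converges pointwise on $B$. Let $\xi\in Z^*$ be a weak\* cluster point of this subsequence, and put $\psi_n=\xi_n-\xi$. Since $\xi(z_n)\to0$, after dropping finitely many terms we have

$$\|\psi_n\|\le1,\qquad\psi_n(z_n)\ge\delta,\qquad\psi_n\to0\ \text{ pointwise on }B. \tag{6}$$

For $\phi\in Z^*$ let

$$\omega(\phi)=\max_B\phi-\min_B\phi,\qquad d(\phi)=dist(\phi,\mathbb R\lambda),$$

and put $R=1/\eta$. We claim that

$$\text{there is }\phi\in Z^*\text{ with }d(\phi)>R\text{ and }\omega(\phi+\psi_n)\not\to\omega(\phi). \tag{7}$$

Suppose that (7) is false. For every $\phi$ we have $\omega(\phi+\psi_n)\ge\phi(z_n)+\delta$ and $\phi(z_n)\to0$. So $d(\phi)>R$ implies $\omega(\phi)\ge\delta$. By homogeneity,

$$d(\phi)\le(R/\delta)\,\omega(\phi)\qquad\forall\phi\in Z^*. \tag{8}$$

Choose $\phi_0$ with $\phi_0(z_1)>R\|z_1\|+1$, and let $n_0=1$. We construct indices $n_0<n_1<n_2<\cdots$ and functionals $\phi_j=\phi_{j-1}+\psi_{n_j}$ such that, for $j\ge1$,

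$$\omega(\phi_j)\le\omega(\phi_{j-1})+2^{-j},\qquad|\phi_{j-1}(z_{n_j})|\le2^{-j},\qquad\max_{i\le n_{j-1}}|\psi_{n_j}(z_i)|\le2^{-j}. \tag{9}$$

Suppose that the steps before $j$ have been carried out. The third inequality in (9) gives $\phi_{j-1}(z_1)>R\|z_1\|$. Since $\lambda(z_1)=0$, it follows that $d(\phi_{j-1})>R$. As (7) is false, the first inequality in (9) holds for all large $n_j$. The second holds for all large $n_j$ because $(z_n)$ is weakly null, and the third by (6). So the construction continues.

By (8) and (9), the sequence $(d(\phi_j))$ is bounded. Hence there are scalars $a_j$ for which $(\phi_j+a_j\lambda)$ is bounded. Let $\phi_\infty$ be a weak\* cluster point of this sequence. For $j\ge i\ge1$,

$$(\phi_j+a_j\lambda)(z_{n_i})=\phi_{i-1}(z_{n_i})+\psi_{n_i}(z_{n_i})+\sum_{s=i+1}^{j}\psi_{n_s}(z_{n_i})\ge\delta-2^{1-i}.$$

Thus $\phi_\infty(z_{n_i})\ge\delta-2^{1-i}$ for all $i$. This is impossible for a weakly null sequence, and (7) is proved.

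Take $\phi$ as in (7). Either $\min_B(\phi+\psi_n)\not\to\min_B\phi$ or $\max_B(\phi+\psi_n)\not\to\max_B\phi$. From now on we use only the first and third properties in (6). We may therefore change the signs of $\phi$ and of all $\psi_n$, and assume the first alternative.

The numbers $c_n=\min_B(\phi+\psi_n)$ are bounded. Evaluating at a minimizer of $\phi$ shows that $\limsup c_n\le\min_B\phi$. Along a subsequence, therefore, $c_n\to c<\min_B\phi$. Along this subsequence put

$$\mu=\phi-c\lambda,\qquad\nu_n=\phi+\psi_n-c_n\lambda.$$

Then $\mu$ is strictly positive, $\min_B\nu_n=0$, and $\nu_n\to\mu$ pointwise on $B$. Finally,

$$\limsup_n\|\nu_n-\mu\|\le1<\eta\,d(\phi)\le\eta\|\mu\|.\qquad\square$$

We can now prove the main result.

**Theorem 2** *Let $Z$ be a Banach space, $K\neq\{0\}$ a closed convex cone in $Z$, and $\lambda\in Z^*$ strictly positive. The following statements are equivalent.*

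(i) *$B$ is norm compact.*

(ii) *For every problem, if Problem (1) is unbounded, then $X_{Be}=\emptyset$.*

(iii) *For every problem with $cl\,Y\subseteq Y+K$, we have $X_{Be}=\emptyset$ if and only if $\gamma=\infty$.*

(iv) *For every problem with $X=\mathbb R$, $f$ of class $C^\infty$ and $Y$ closed, if Problem (1) is unbounded, then $X_{He}=\emptyset$.*

(v) *There is $\varepsilon>0$ with the following property. For every problem in which $X$ is a closed half-space of $Z$, the map $x\mapsto f(x)-x$ is $\varepsilon$-Lipschitz and $Y$ is closed, if Problem (1) is unbounded, then $X_{He}=\emptyset$.*

*Proof* Under (i), Lemma 1(c) gives $X_{Be}=X_{SE}$, so (ii) and (iii) follow from Theorem 1. Each of (ii) and (iii) implies both (iv) and (v), because $X_{He}\subseteq X_{Be}$ and unboundedness gives $\gamma=\infty$. It remains to show that (iv) and (v) both fail when $B$ is not compact.

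Let $\varepsilon>0$, and choose $\eta\in(0,1/2)$ with $2\eta/(1-2\eta)\le\varepsilon$. Take $\mu$ and $(\nu_n)$ from Lemma 2, scaled so that $\|\mu\|=1$. Choose $N$ such that $\|\nu_n+\lambda/n-\mu\|\le\eta$ for all $n\ge N$, and define

$$q(z)=\inf_{n\ge N}\Big(\nu_n(z)+\frac1n\lambda(z)\Big).$$

The function $g=q-\mu$ is finite and $\eta$-Lipschitz. Hence $q$ is continuous, and it is clearly positively homogeneous and superadditive. For $b\in B$, the numbers $\nu_n(b)+1/n$ are positive and converge to $\mu(b)>0$. Together with $\inf_B\nu_n=0$, this gives

$$q>0\ \text{ on }K\setminus\{0\},\qquad\inf_Bq=0. \tag{10}$$

Put

$$C=\{z:q(z)>0\}\cup\{0\},\qquad S=\{y:q(-y)\le0\}.$$

The cone $C$ is convex, and it is pointed since $q(z)+q(-z)\le0$. Moreover $K\setminus\{0\}\subseteq int\,C$ and $S\cap(-C)=\{0\}$.

Fix $e\in B$. Let $b_1=e$, and for $n\ge2$ use (10) to choose $b_n\in B$ with $nq(b_n)\le q(e)$. Define

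$$\Gamma=\{e-tb_n:\ n\ge1,\ 0\le t\le n\}.$$

For $0\le t\le n$, superadditivity gives $q(tb_n-e)\le tq(b_n)-q(e)\le0$. Hence $\Gamma\subseteq S$. Also $0,e\in\Gamma$.

Consider any problem with

$$\Gamma\subseteq Y\subseteq S. \tag{11}$$

A point $\hat x$ with $f(\hat x)=0$ belongs to $X_{He}$, as the cone $C$ shows. At a point $x^0$ with $f(x^0)=e$, the vector $l=nb_n$ is feasible in (1) for every $n$, so Problem (1) is unbounded. It thus suffices to realize (11) within each of the two classes.

*The class in (iv).* Let $\theta:\mathbb R\to[0,1]$ be a $C^\infty$ function with support in $(0,1)$ and $\theta(1/2)=1$. The locally finite sum

$$f(x)=e-\sum_{n\ge1}n\,\theta(x-n)\,b_n$$

defines a $C^\infty$ map with $f(\mathbb R)=\Gamma$. To see that $\Gamma$ is closed, let $t_jb_{n_j}\to k$ with $0\le t_j\le n_j$. If $(n_j)$ has a constant subsequence, then $e-k\in\Gamma$. Otherwise $n_j\to\infty$. In that case $k\in K$, $t_j\to\lambda(k)$ and $q(k)=\lim t_jq(b_{n_j})=0$. By (10) we get $k=0$, and again $e-k\in\Gamma$. So (iv) fails.

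*The class in (v).* Choose $w\in Z$ with $\mu(w)=1$ and $\|w\|\le2$, and let

$$\Phi(y)=y-g(-y)\,w.$$

This map differs from the identity by a $2\eta$-Lipschitz map. By the contraction principle it is a bijection of $Z$, and $\Phi^{-1}$ is $(1-2\eta)^{-1}$-Lipschitz. Since $\mu(\Phi(y))=-q(-y)$, it maps $S$ onto the half-space $X=\{x:\mu(x)\ge0\}$.

Let $f$ be the restriction of $\Phi^{-1}$ to $X$. Then $Y=S$ is closed and satisfies (11). The map $f(x)-x=g(-f(x))\,w$ has Lipschitz constant at most $2\eta/(1-2\eta)\le\varepsilon$. As $\varepsilon$ was arbitrary, (v) fails. □

The extension in [17] is also recovered whenever $B$ is compact. Indeed, if $X_{Be}\ne\emptyset$, then (3) shows that each nonempty section $Y\cap(z-K)$ lies in the compact set $z-[0,v(z)]B$. Every lower semicontinuous function $Z\to\mathbb R\cup\{+\infty\}$ is therefore bounded below on it.

Most ordering cones used in practice are generating, that is, $K-K=Z$. For these cones, Theorem A characterizes finite dimension, and Theorem 1(a) is its best possible replacement in the following sense.

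**Corollary 1** *Assume that $K-K=Z$.*

(a) *The statements of Theorem 2 hold if and only if $\dim Z<\infty$. In particular, they fail for every weight on the positive cones of $\ell_p$ and $L_p[0,1]$, $1\le p\le\infty$, and of $C[0,1]$.*

(b) *Let $\mathcal Q$ be any family of cones in $Z$, and call $\hat x$ a $\mathcal Q$-solution if $Q(\hat x)\in\mathcal Q$. Unboundedness of Problem (1) excludes $\mathcal Q$-solutions in every problem if and only if, in every problem, each $\mathcal Q$-solution is strictly efficient.*

*Proof* (a) If $B$ is compact, so is $B_0=[0,1]B$, and $Z=\bigcup_n n(B_0-B_0)$. By Baire's theorem $Z$ is locally compact, hence finite-dimensional. Conversely, in finite dimension $\lambda$ has a positive minimum on the unit vectors of $K$. So $B$ is bounded and closed, hence compact.

(b) Sufficiency is Theorem 1(a). For necessity, suppose that some problem has a $\mathcal Q$-solution $\hat x$ that is not strictly efficient, and put $Q=Q(\hat x)$. Then $K\subseteq Q$ and $Q+K=Q$. In the problem of minimizing the identity map over $Q$, the cone associated with the point $0$ is again $Q$. Hence $0$ is a $\mathcal Q$-solution of this new problem.

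By Lemma 1(a), there are $u_n\in Q$ and $b_n\in B$ with $\|u_n+b_n\|\le4^{-n}$. By (T5), we can write $u_n+b_n=z_n'-z_n''$ with $z_n',z_n''\in K$ and $\|z_n'\|\le\kappa4^{-n}$. Let $y^0=\sum_n2^nz_n'\in K\subseteq Q$. Then $2^nu_n\in Q$, and

$$l_n=y^0-2^nu_n=(y^0-2^nz_n')+2^nz_n''+2^nb_n$$

belongs to $K$ and satisfies $\lambda(l_n)\ge2^n$. So Problem (1) for the new problem is unbounded at the feasible point $y^0$. □

We now return to the natural case, where identity (2) can be expressed through the hybrid problem of [9]. For weights $\lambda_1,\dots,\lambda_m>0$, let

$$h(r)=\inf\Big\{\sum_{k=1}^m\lambda_kf_k(x):\ x\in X,\ f_k(x)\le r,\ k=1,\dots,m\Big\}.$$

Let $T(\hat x)$ be the least $T\ge0$ such that

$$\sum_{k=1}^m\lambda_k\big(f_k(\hat x)-f_k(x)\big)\le T\,\max_k\big(f_k(x)-f_k(\hat x)\big)^+\qquad\forall x\in X,$$

where $a^+=\max\{a,0\}$, and put $T(\hat x)=\infty$ if there is no such $T$. This constant bounds the net weighted gain per unit of the largest loss when one moves away from $\hat x$.

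**Corollary 2** *In the natural case, $X_{PE}=\{x\in X:T(x)<\infty\}$. If $Y$ or $Y+\mathbb R^m_+$ is closed, then*

$$\inf_{x\in X}T(x)=\limsup_{r\to\infty}\frac{-h(r)}{r},$$

*and so $X_{PE}=\emptyset$ if and only if the right-hand side is infinite.*

*Proof* Use the maximum norm, and put $\mathbf 1=(1,\dots,1)$ and $\Lambda=\sum_k\lambda_k$. Since $v$ is nondecreasing,

$$\sup_{\|z\|\le r}v(z)=v(r\mathbf 1)=\Lambda r-h(r).$$

For the same reason, $\tau(\hat x)$ is the least $M$ with $v(f(\hat x)+r\mathbf 1)\le Mr$ for all $r\ge0$. This condition says that

$$\sum_k\lambda_k\big(f_k(\hat x)-f_k(x)\big)\le(M-\Lambda)r\quad\text{whenever }x\in X\text{ and }r\ge\max_k\big(f_k(x)-f_k(\hat x)\big)^+ .$$

Taking $x=\hat x$ forces $M\ge\Lambda$, and then the smallest admissible $r$ is the binding one. Hence $\tau=\Lambda+T$. Now apply Lemma 1(c) and Theorem 1(b). □

We close with three examples. The first shows that Corollary 2 detects cases that Theorem A misses, and that the infimum in it need not be attained.

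*Example 1* Let $X=[0,\infty)$ and $\lambda=(1,1)$.

For $f(x)=(-x^2,x)$, taken from [14, Example 4.1], Problem (1) has a finite value at every feasible point. However, $-h(r)=r^2-r$ for $r\ge1$, so $X_{PE}=\emptyset$ by Corollary 2.

For $f(x)=(x,-2x-\sqrt x)$ we have $-h(r)=r+\sqrt r$, so $\inf T=1$. Direct computation gives $T(0)=\infty$ and $T(x)=1+1/(2\sqrt x)$ for $x>0$.

*Example 2* Let $Z=\mathbb R\times\ell_2$, $K=\{(t,z):|z_n|\le t/n\ \ \forall n\}$ and $\lambda(t,z)=t$. The base is a Hilbert cube, which is compact. Thus all statements of Theorem 2 hold for this infinite-dimensional cone.

The last example shows that Benson's theorem for convex problems and Theorem A have different ranges of validity.

*Example 3* Let $Z=\mathbb R\times\ell_2$, $K=\{(t,z):\|z\|\le t\}$ and $\lambda(t,z)=t$. The base is weakly compact. By Lemma 1(c) and Theorem 1(a), unboundedness of Problem (1) implies $X_{Be}=\emptyset$ whenever $Y+K$ is convex. The base is not compact, so by Theorem 2 this implication fails for arbitrarily small Lipschitz perturbations of linear problems.

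For an explicit nonconvex counterexample, let $e_n$ be the unit vectors of $\ell_2$. Take

$$X=\{(0,0),(1,0)\}\cup\{(1-n,-ne_n):n\ge1\},$$

and let $f$ be the identity map. Problem (1) is unbounded at $x^0=(1,0)$. The continuous superlinear function

$$q(t,z)=\inf_n\big((1+1/n)t-z_n\big)$$

is positive on $K\setminus\{0\}$, and $q(-y)\le0$ for all $y\in Y$. Hence the origin belongs to $X_{He}$, with $C=\{q>0\}\cup\{0\}$.
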